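# Universal consistency in on-line learning with unbounded losses and vanishing query rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a stationary ergodic sequence with side information when feedback arrives at a nonincreasing, non-summable rate $\varepsilon_t$. An algorithm is universally consistent if it asymptotically matches every policy that knows the distribution and obtains feedback under the same rules. We assume finitely many actions, integrable but possibly unbounded losses, and integer-valued data with a finite logarithmic moment. Universal consistency is then achievable for every loss function if and only if $\varepsilon_{2^n}/\varepsilon_n\to1$. This holds for label efficient prediction with random or freely chosen queries, and for label efficient bandits with freely chosen queries. For bandits with independent random queries, there is a loss function for which no vanishing rate suffices. We also identify the least loss attainable at vanishing rates: it is the Bayes loss given the side information and the infinitely remote labels.

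## 1 Introduction

In sequential prediction an algorithm repeatedly chooses an action and suffers a loss that depends on an unknown label. When labels are expensive, only a fraction $\varepsilon_t$ of them is observed around time $t$, and one would like this fraction to vanish. How fast it may do so depends on what the algorithm is compared with.

Very few labels are needed to match the best fixed action, that is, to be Hannan consistent. In the label efficient model of Helmbold and Panizza [12], Cesa-Bianchi *et al.* [6] showed that any budget growing faster than $\log n\log\log n$ suffices for bounded losses. Allenberg *et al.* [2] obtained Hannan consistency for unbounded losses under a growth condition. Their queries are independent, have probability of order $t^{-\beta}$, and reveal only the loss of the chosen action.

A fixed action is a weak competitor when the data are dependent. For stationary ergodic data the natural competitor is the best policy that knows the distribution. Under full information its loss was identified by Algoet [1]. It can be reached by combining experts, see Györfi *et al.* [8] and, for unbounded squared loss, Györfi and Ottucsák [10]. Weissman and Merhav [17] and van Handel [11] studied noisy and partial observations, and Ortner *et al.* [14] used this competitor for bandits with Markov arms. In these works the feedback does not become rarer with time.

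This paper determines the vanishing query rates at which this competitor can be matched. For finitely many actions, integrable losses, and integer-valued side information and labels with a logarithmic moment, the condition on a nonincreasing, non-summable rate is

$$\lim_{n\to\infty}\varepsilon_{2^n}/\varepsilon_n=1. \tag{1}$$

Thus a vanishing fraction of the labels can suffice, but the fraction $1/\log\log\log t$ does not. The condition is exact in three of the four natural feedback models. The fourth is the model of [2], with independent queries and bandit feedback, and there every vanishing rate fails for a suitable loss function.

## 2 Sequential prediction and label efficient monitoring models

There are $N$ actions and a known loss function $\ell:\{1,\dots,N\}\times\mathbb N\to[0,\infty)$, where $\mathbb N=\{1,2,\dots\}$. An *environment* is a stationary ergodic sequence $(X_t,Y_t)_{t\in\mathbb Z}$ in $\mathbb N^2$, independent of all randomization. Other countable alphabets are identified with subsets of $\mathbb N$. Put $\ell_{i,t}=\ell(i,Y_t)$ and $M_t=\max_i\ell_{i,t}$. The environment is *regular* if

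$$\mathbb E M_0<\infty\qquad\text{and}\qquad\mathbb E\log(X_0Y_0)<\infty .$$

Here $\log$ has base 2. In round $t=1,2,\dots$,

1. the side information $X_t$ is revealed,
2. an action $I_t$ is chosen and the loss $\ell_{I_t,t}$ is suffered,
3. feedback is given if the query indicator $S_t$ equals 1.

A *schedule* is a sequence $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots$ with $\mu(n)=\sum_{t\le n}\varepsilon_t\to\infty$. We combine two kinds of feedback with two ways of querying, which gives four models.

- **Label efficient** (LE) feedback: a query reveals $Y_t$.
- **Label efficient bandit** (LE+MAB) feedback: a query reveals $\ell_{I_t,t}$. We code this value by the smallest $y$ with $\ell(I_t,y)=\ell_{I_t,t}$.
- **Coin** queries: the $S_t$ are independent with $\mathbb P(S_t=1)=\varepsilon_t$, and $S_t$ is drawn after $I_t$.
- **Budget** queries: the player chooses $S_t$, subject to $\sum_{t\le n}S_t\le\mu(n)$ for all $n$.

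A *policy*, or algorithm, is a possibly randomized rule for making these choices, defined on all histories. Its cumulative loss is $\widehat L_n=\sum_{t\le n}\ell_{I_t,t}$. For a given model, schedule and environment, let

$$L^*=\inf\Big\{c:\ \text{some policy has }\limsup_{n\to\infty}\widehat L_n/n\le c\ \text{ a.s.}\Big\}.$$

The policies here may depend on the distribution. An algorithm is *universally consistent* if $\limsup_n\widehat L_n/n\le L^*$ a.s. in every regular environment.

Rare labels can be valuable even when the distribution is known. If the $Y_t$ are independent fair bits and $X_t=Y_t\oplus Y_{t-1}$, then the side information alone says nothing about $Y_t$, while one label makes perfect prediction possible.

## 3 The algorithm

The algorithm runs the bandit algorithm Exp3 of Auer *et al.* [3] on blocks of rounds. Following one expert for a whole block is a familiar device, see de Farias and Megiddo [7]. Here the experts imitate the *first* $k$ rounds of all possible policies. They can be learned only at a time far larger than $k$, when labels have become rarer. Condition (1) makes this drop negligible.

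Let $\mathcal E_k$ be the set of deterministic $k$-round policies that read every symbol larger than $2^k$ as 1 and, in the budget models, make at most $\mu(k)$ queries. Then

$$|\mathcal E_k|\le(2N)^{k(2^k+1)^{2k}}.$$

Let $k_j=\lfloor\log\log\log j\rfloor$ for $j\ge16$ and $k_j=1$ otherwise, so that $|\mathcal E_{k_j}|=j^{o(1)}$. Epoch $j$ has $(j+1)k_j$ rounds and ends at time $T_j$. The algorithm is shown in Figure 1.

> **Algorithm Block**
>
> For each epoch $j=1,2,\dots$ put $k=k_j$, $\bar\varepsilon=\varepsilon_{T_j}$, $b=\lfloor (j-1)k\bar\varepsilon/(\mu(k)+1)\rfloor$, and $\widetilde L_e=0$ for all $e\in\mathcal E_k$.
>
> Skip a number of rounds chosen uniformly from $\{0,\dots,k-1\}$, and cut the next $jk$ rounds into $j$ blocks of length $k$. The last $b$ blocks are *active*. Outside them, play action 1 and ask for nothing. In each active block:
>
> (1) Draw $e$ with probability $p_e\propto\exp(-\widetilde L_e/\sqrt j)$, start it afresh and follow it.
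>
> (2) *Coin queries.* Keep each label with probability $\bar\varepsilon/\varepsilon_t$ and show $e$ only the kept labels. Put $\widetilde G=\bar\varepsilon^{-1}\sum_{t\text{ kept}}\min(\ell_{I_t,t},k)$.
>
> *Budget queries.* Make the queries of $e$, and one more, hidden from $e$, at a uniformly chosen round $t$ of the block. Put $\widetilde G=k\min(\ell_{I_t,t},k)$.
>
> (3) Add $\widetilde G/p_e$ to $\widetilde L_e$.

**Fig. 1.** Algorithm Block

The budget is respected. Since $k\bar\varepsilon\le\mu(k)$, the number of queries in the epoch up to the end of an active block $i$ is at most $(b-j+i)(\mu(k)+1)\le(i-1)k\bar\varepsilon$. The epoch has earned this amount before block $i$ begins.

## 4 Bounds on the optimal loss

We first describe what vanishing query rates can achieve when the distribution is known. Let

$$\mathcal G=\bigcap_{m\ge1}\sigma(X_{\le0},Y_{\le-m}),\qquad L_\infty=\mathbb E\min_i\mathbb E[\ell_{i,0}\mid\mathcal G].$$

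**Theorem 1.** *Fix a loss function, a regular environment and one of the four models.*

*(i) If $\varepsilon_t\to0$, then every policy has $\liminf_n\widehat L_n/n\ge L_\infty$ a.s.*

*(ii) There is a sequence $\delta_t\to0$, depending on the environment and the loss function, such that $L^*\le L_\infty$ whenever $\varepsilon_t\ge\delta_t$ for all large $t$.*

*Remark 1.* In the limit, rare labels are worth exactly as much as a complete record of very old labels. The $\sigma$-field $\mathcal G$ appears in van Handel [11], in sufficient conditions for pathwise optimality of policies that see no labels.

For the proofs put $\ell^K_{i,t}=\min(\ell_{i,t},K)$, $\Delta(K)=\mathbb E[M_0\mathbb I_{\{M_0>K\}}]$ and $\kappa(y)=\ln(y(y+1))$. Then $\sum_ye^{-\kappa(y)}=1$, and in a regular environment $\kappa(Y_0)$ is integrable. We write $\mathbb E'$ for conditional expectation given the environment. The first lemma is the standard bound for exponential weights, cf. [5].

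**Lemma 1.** *Let $w$ be a probability measure on a set of experts, let $x_t\ge0$ be bounded measurable functions on it, and let $dp_t\propto\exp(-\eta\sum_{s<t}x_s)\,dw$ with $\eta>0$. If $w(A)>0$, then*

$$\sum_{t\le n}\int x_t\,dp_t\le\sup_{e\in A}\sum_{t\le n}x_t(e)+\frac1\eta\ln\frac1{w(A)}+\frac\eta2\sum_{t\le n}\int x_t^2\,dp_t .$$

*Proof.* Let $W_t=\int\exp(-\eta\sum_{s\le t}x_s)\,dw$. Then $\ln(W_t/W_{t-1})\le\int(-\eta x_t+\eta^2x_t^2/2)\,dp_t$. Sum over $t$, and bound $W_n$ below by the integral over $A$. □

**Lemma 2.** *Suppose that the $j$-th epoch of a policy has length between $j$ and $j^{1+o(1)}$ and ends at $T_j$. Suppose also that, given the regular environment, the actions in different epochs are independent. Then for every $K$,*

$$\limsup_n\frac{\widehat L_n}n\le\limsup_j\frac1{T_j}\mathbb E'\sum_{t\le T_j}\ell^K_{I_t,t}+\Delta(K)\qquad a.s.$$

*Proof.* Since $\sum_j((T_j-T_{j-1})/T_j)^2<\infty$, Kolmogorov's strong law applies conditionally to the truncated losses of the epochs. Moreover $T_{j+1}/T_j\to1$, and the ergodic theorem bounds the truncation error by $\Delta(K)$. □

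**Proof of Theorem 1.** (i) We may assume LE feedback. Fix the randomization of the policy. As in [4], we use experts that guess labels. For $z\in(\{0\}\cup\mathbb N)^\infty$, expert $z$ runs the policy on the true side information, reporting no label at time $t$ if $z_t=0$ and the label $z_t$ otherwise. Use the product prior with $w(0)=1-\delta$ and $w(y)=\delta e^{-\kappa(y)}$.

The set $A_n$ of experts with $z_t=S_tY_t$ for $t\le n$ reproduces the policy up to time $n$. The queries have density zero a.s., and $\kappa(Y_0)$ is integrable. Hence

$$-\ln w(A_n)\le-n\ln(1-\delta)+\sum_{t\le n}S_t\big(\ln(1/\delta)+\kappa(Y_t)\big)=-n\ln(1-\delta)+o(n).$$

Run exponential weights with the losses $\ell^K$ separately on each residue class of time modulo $m$. Let $p_{i,t}$ be the resulting probability of action $i$. By Lemma 1,

$$\sum_{t\le n}\sum_ip_{i,t}\ell^K_{i,t}\le\widehat L_n-\frac{mn\ln(1-\delta)}\eta+\frac{\eta K^2n}2+o(n).$$

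The weights $p_{i,t}$ are measurable with respect to $\mathcal H_t=\sigma(X_{\le t},Y_{\le t-m})$. On each residue class, the terms $\sum_ip_{i,t}(\ell^K_{i,t}-\mathbb E[\ell^K_{i,t}\mid\mathcal H_t])$ are therefore bounded martingale differences. By their strong law and the ergodic theorem, the left side is at least $n\,\mathbb E\min_i\mathbb E[\ell^K_{i,0}\mid\mathcal H_0]-o(n)$. Now let $\delta\to0$, $\eta\to0$, $K\to\infty$ and $m\to\infty$, in this order. The last step uses reverse martingale convergence.

(ii) Let $a_0$ be the smallest minimizer in the definition of $L_\infty$, and let $a_t$ be its shifts. We use Pinsker's formula [15]: if $(W_t,Y_t)$ is stationary and countably valued with $H(W_0),H(Y_0)<\infty$, then

$$H(W_0\mid W_{<0},Y_{\le-m})\to H(W_0\mid W_{<0})\qquad(m\to\infty).$$

Take $W_t=(X_t,a_t)$. The entropies are finite by regularity. As $a_0$ is a function of $(X_{\le0},Y_{\le-m})$, the left side is at most $H(X_0\mid W_{<0})$. By the chain rule, $H(a_0\mid W_{<0},X_0)=0$. So for every $\delta>0$ there are $r$ and $g$ with

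$$\mathbb P\big(a_0\ne g(a_{-r},\dots,a_{-1},X_{-r},\dots,X_0)\big)\le\delta .$$

Fix an integer $s$, and consider $k$ rounds with bandit feedback and coin queries of rate $1/s$. Expert $z\in\{0,\dots,N\}^k$ plays $z_u$ in round $u$ if $z_u\neq0$. Otherwise it applies $g$ to its own last $r$ actions and the side information, or plays 1 if $u\le r$. Use the product prior with $w(0)=1-\delta$ and $w(i)=\delta/N$.

As in Exp4 [3], follow an expert drawn from the exponential weights. Charge $sS_u\ell^s_{I_u,u}/p_{I_u,u}$ to the experts that recommended $I_u$, and zero to the others. These charges are unbiased, and $\mathbb E\int x_u^2\,dp_u\le Ns^3$. Apply Lemma 1 to the expert that reproduces $a_1,\dots,a_k$ with the fewest nonzero entries. The expected $s$-truncated loss per round is at most

$$L_\infty+\frac{-\ln(1-\delta)+(r/k+\delta)\ln(N/\delta)}\eta+\frac{\eta Ns^3}2 .$$

Choose $\eta$, then $\delta$, then $k=k(s)$, so that this is at most $L_\infty+1/s$. Let $F_s(t)$ be the conditional mean, given the environment, of this loss per round when the block starts at time $t$.

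Use this block policy in the rounds $u_s<t\le u_{s+1}$, where the $u_s$ are ends of epochs. Epoch $j$ has length $(j+1)k(s)$ and contains $j$ blocks after a uniform random shift, as in Figure 1. Choose $u_s$ so late that $k(s)=j^{o(1)}$ and that, with probability at least $1-2^{-s}$,

$$\Big|\frac1n\sum_{t\le n}F_s(t)-\mathbb EF_s(1)\Big|\le2^{-s}\quad\text{for all }n\ge u_s.$$

A given round starts a block with probability at most $1/k(s)$. For $s\ge K$, the conditional mean of the $K$-truncated loss of an epoch is thus at most $Kk(s)+\sum_tF_s(t)$, the sum being over the epoch. By the Borel–Cantelli lemma, a.s. for all large $s$ and all $n>u_s$,

$$\sum_{u_s<t\le n}F_s(t)\le(n-u_s)(L_\infty+1/s)+2^{1-s}n.$$

Summing over the periods and applying Lemma 2 gives $\limsup_n\widehat L_n/n\le L_\infty$.

Put $\delta_t=2/s$ for $u_s<t\le u_{s+1}$. Coin queries can then be thinned to the required rate from some time on. A budget policy can toss the coins itself. Its budget a.s. binds only finitely often, which affects finitely many epochs. □

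## 5 Universal consistency

The next three theorems are the main results.

**Theorem 2.** *If the schedule satisfies (1), then Algorithm Block is universally consistent for every loss function in the models LE with coin queries, LE with budget queries, and LE+MAB with budget queries.*

**Theorem 3.** *If the schedule violates (1), then in none of the four models is there a universally consistent algorithm for binary prediction with 0–1 loss. This remains true if the side information is also binary.*

**Theorem 4.** *There is a bounded loss function with four actions such that, in LE+MAB with coin queries, no schedule with $\varepsilon_t\to0$ admits a universally consistent algorithm.*

*Remark 2. (Minimal query rate)* Let $\log^*t$ be the number of logarithms needed to bring $t$ down to at most 1. Condition (1) holds for $\varepsilon_t=(1+\log^*t)^{-p}$ with any $p>0$. It fails for $2^{-\log^*t}$, for the reciprocal of any fixed iterated logarithm, and for $t^{-\beta}$ with $\beta>0$. Schedules satisfying (1) can vanish arbitrarily slowly. In the models of Theorem 2, Algorithm Block therefore attains $L_\infty$ in any given regular environment for a suitable vanishing schedule.

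*Remark 3. (Discrete data)* If the side information may be real valued, then no vanishing schedule works in any of the four models, even for binary prediction. This is shown after the proof of Theorem 3.

*Remark 4. (Scope)* Theorem 2 gives no rate of convergence, and the algorithm is not meant to be efficient. Both impossibility proofs use side information, and that of Theorem 4 uses countably infinite alphabets.

## 6 Proofs

### 6.1 Sufficiency

**Lemma 3.** *If (1) holds, then $\varepsilon_t\ge c/\log t$ for some $c>0$ and all large $t$. Moreover $\mu(k_j)/(k_j\varepsilon_{T_j})\to1$.*

*Proof.* By (1) and monotonicity, $\varepsilon_t\ge(1-o(1))\varepsilon_{\lceil\log t\rceil}$. Hence $t\varepsilon_t\ge\lceil\log t\rceil\varepsilon_{\lceil\log t\rceil}$ for large $t$, and induction gives $\inf_tt\varepsilon_t>0$. Using the first inequality again gives $\varepsilon_t\ge c/\log t$. Next,

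$$k\varepsilon_k\le\mu(k)\le\lceil\log k\rceil+k\varepsilon_{\lceil\log k\rceil}=(1+o(1))k\varepsilon_k.$$

For large $j$, $T_j$ is at most the fivefold iterated exponential of $k_j$, so $\varepsilon_{T_j}/\varepsilon_{k_j}\to1$. □

With coin queries, a policy receives more labels in its first $k$ rounds than an expert receives in a late block. The missing labels can be guessed at a small cost.

**Lemma 4.** *Let $\pi$ be a policy for LE with coin queries, and let $0<\bar\varepsilon\le\varepsilon_k$ and $K,\alpha>0$. There is a randomized $k$-round policy for the constant rate $\bar\varepsilon$ with the following property. On every input $(x_u,y_u)_{u\le k}$, its expected $K$-truncated loss exceeds that of the first $k$ rounds of $\pi$ by at most*

$$\frac{\alpha K^2k}2+\frac1\alpha\sum_{u\le k}\Big(\frac{\varepsilon_u}{\bar\varepsilon}-1\Big)\kappa(y_u).\tag{2}$$

*Proof.* We may assume $\bar\varepsilon<1$. Let $S'_u$ be the coins of rate $\bar\varepsilon$. Draw the randomization of $\pi$, and a set $D$ containing each $u$ independently with probability $(\varepsilon_u-\bar\varepsilon)/(1-\bar\varepsilon)$.

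For $z\in\mathbb N^k$, expert $z$ runs $\pi$. It reports $y_u$ if $S'_u=1$, reports $z_u$ if $S'_u=0$ and $u\in D$, and reports nothing otherwise. Give it the prior weight $\prod_ue^{-\kappa(z_u)}$. Let $A$ be the set of experts all of whose reports are correct. They act alike, and their actions are distributed as those of $\pi$ under the original schedule. Also

$$\mathbb E\ln\frac1{w(A)}=\sum_{u\le k}(\varepsilon_u-\bar\varepsilon)\kappa(y_u).$$

In each round follow an expert drawn from the exponential weights with $\eta=\alpha\bar\varepsilon$, charging $S'_u\min(\ell(i,y_u),K)/\bar\varepsilon$ to an expert that plays $i$. The weights and the actions in round $u$ are independent of $S'_u$. So the charges are unbiased, with second moment at most $K^2/\bar\varepsilon$. Taking expectations in Lemma 1 gives (2). □

**Proof of Theorem 2.** Let $\pi$ be a policy with $\limsup_n\widehat L_n/n\le c$ a.s., and fix $K$, $\alpha$ and $r$. Let $kF_k(t)$ be the conditional mean, given the environment, of the $K$-truncated loss of the first $k$ rounds of $\pi$ on the input $(X_t,Y_t),(X_{t+1},Y_{t+1}),\dots$. By Fatou's lemma, $\limsup_kF_k(1)\le c$ a.s. Hence the bounded stationary sequence $\bar F_r(t)=\sup_{k\ge r}F_k(t)$ satisfies

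$$\lim_{r\to\infty}\mathbb E\bar F_r(1)\le c.\tag{3}$$

Consider an epoch $j$ with $k=k_j\ge\max(K,r)$. Condition on the environment and on the initial shift. By Lemma 3, $b/j\to1$, so the rounds outside the active blocks have $K$-truncated loss $o(jk)$.

Let $G_{e,i}$ be the expected $k$-truncated loss of expert $e$ on block $i$. When $e$ is chosen, $\widetilde G$ has mean $G_{e,i}$ and is at most $k^2/\bar\varepsilon$. By Lemma 1, the expected $k$-truncated loss on the active blocks is at most

$$\min_e\sum_iG_{e,i}+\sqrt j\ln|\mathcal E_k|+\frac{\sqrt j\,|\mathcal E_k|k^4}{2\bar\varepsilon^2}=\min_e\sum_iG_{e,i}+o(j).$$

To bound the minimum, take the policy of Lemma 4 in the coin model, and the first $k$ rounds of $\pi$ in the budget models. For each value of its randomization, it agrees with a member of $\mathcal E_k$ on all blocks whose symbols are at most $2^k$. Any other block contains a round with $R_t:=\log(X_tY_t)>k$, and its $K$-truncated loss is at most $Kk\le KR_t$. Passing from $K$-truncated to $k$-truncated losses adds at most $M_t\mathbb I_{\{M_t>K\}}$ in round $t$.

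Bound the minimum by the average over this randomization, and then average over the shift. For each $u$, a given round is the $u$-th round of an active block with probability at most $1/k$. By (2), the conditional mean of the $K$-truncated loss of the epoch is at most

$$\sum_{t\in\text{epoch }j}\Big(\bar F_r(t)+\frac{\alpha K^2}2+\frac1\alpha\Big(\frac{\mu(k)}{k\bar\varepsilon}-1\Big)\kappa(Y_t)+KR_t\mathbb I_{\{R_t>r\}}+M_t\mathbb I_{\{M_t>K\}}\Big)+o(jk).$$

The coefficient of $\kappa(Y_t)$ tends to zero by Lemma 3. Lemma 2 and the ergodic theorem give, for Algorithm Block,

$$\limsup_n\frac{\widehat L_n}n\le\mathbb E\bar F_r(1)+\frac{\alpha K^2}2+K\,\mathbb E[R_0\mathbb I_{\{R_0>r\}}]+2\Delta(K)\qquad a.s.$$

Let $r\to\infty$ using (3), then $\alpha\to0$, $K\to\infty$ and $c\downarrow L^*$. □

### 6.2 Tools for the lower bounds

As is usual for counterexamples on ergodic sequences (cf. [9]), the environments are built in levels. Each level looks random for an exponentially long time unless the distribution is known.

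Let $(\xi_t)$ be independent fair bits, and let $w_1<w_2<\dots$ be integers. Put $\tau(w)=\lfloor2^{w/4}\rfloor$, $\tau_k=\tau(w_k)$ and $n_k=\lfloor2^{w_k/3}\rfloor$. Let $f=(f_k)$, where the $f_k$ are independent tables of independent uniform $[0,1]$ variables indexed by $\{0,1\}^{w_k}$. Define

$$U^k_t=f_k(\xi_{t-w_k+1},\dots,\xi_t).$$

The bits $\xi_t$ will be part of the side information. A policy that knows $f$ thus knows $U^k_t$ for $t\ge w_k$.

Two windows at different positions coincide with probability $2^{-w_k}$. So the windows with $|t|\le n_k$ are all different, except with the summable probability $O(2^{-w_k/3})$. On the exceptional event, replace these $U^k_t$ by fresh uniform variables. The resulting *ideal* variables are independent, uniform and independent of $\xi$. Almost surely they differ from the true ones for only finitely many $k$. We use them in the estimates below, where probabilities include the choice of $f$.

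**Lemma 5.** *Let the loss be bounded. For almost every $f$, let $P_f$ be a stationary law, measurable in $f$, with $\mathbb E\log(X_0Y_0)<\infty$, under which some policy has $\limsup_n\widehat L_n/n\le c$ a.s. Suppose that every algorithm has $\limsup_n\mathbb E\widehat L_n/n>c$ under the mixture of the $P_f$. Then every algorithm fails to be consistent on a regular ergodic component of some $P_f$.*

*Proof.* Almost every ergodic component of $P_f$ is regular and has $L^*\le c$. An algorithm consistent on all of these has $\limsup_n\widehat L_n/n\le c$ a.s. under the mixture. This contradicts Fatou's lemma. □

**Lemma 6.** *If $D_t\in[0,1]$, and $D_s$ and $D_t$ are independent whenever $s<t-C\sqrt t$, then $n^{-1}\sum_{t\le n}(D_t-\mathbb ED_t)\to0$ a.s.*

*Proof.* The sum has variance $O(n^{3/2})$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $n=i^4$, and use boundedness in between. □

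### 6.3 Necessity

**Proof of Theorem 3.** In binary prediction the loss reveals the label, so only the way of querying matters. We distinguish two cases.

*Case A: $\varepsilon_t<(\log t)^{-3}$ infinitely often.* Put $\rho=1/2$. For each such $t$, put $w=\lceil4\log t\rceil$ and $\theta=w^{-2}$. Then $\varepsilon_{\tau(w)}=O(w^{-3})$.

*Case B: $\varepsilon_t\ge(\log t)^{-3}$ for all large $t$.* Since (1) fails, $\varepsilon_t\to0$, and for some $\rho\in(0,1)$ we have $\varepsilon_{2^n}\le\rho^2\varepsilon_n$ infinitely often. For large $n$ we have $\tau(\tau(n))\ge2^n$. Hence $\varepsilon_{\tau(w)}\le\rho\varepsilon_w$ for $w=n$ or for $w=\tau(n)$. For these $w$ put $\theta=\rho(1-\rho)\varepsilon_w/4$.

Let $x=(1-\rho)/4$ and $a=\rho x$, so that $x-2x^2>a$. In both cases we can select a sequence of the pairs $(w,\theta)$ with

$$\varepsilon_{\tau_k}\le\theta_k/x<1,\qquad\theta_k\ge w_k^{-2},\qquad\sum_{l>k}\theta_l\le\theta_k/k,\qquad\sum_k1/w_k<\infty .$$

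Say that level $k$ *flips* at time $t$ if $U^k_t\le\theta_k$. Let $X_t=\xi_t$, and let $Y_0$ be an independent fair bit. Let $Y_t\oplus Y_{t-1}$ be the parity of the number of flips at time $t$, which is a.s. finite. This defines a stationary law $P_f$.

*An algorithm that does not know $f$.* Fix $k$ and write $\theta=\theta_k$. Reveal $\xi$, $Y_0$ and all the other levels. Let $A_t\ge1$ be the time since the last query before round $t$, counting 0 as a query time. For $t\le n_k$, the level-$k$ flips since that query are independent of what the algorithm knows. Its conditional error probability is therefore at least $\psi(A_t)$, where the increasing function $\psi$ is

$$\psi(A)=\tfrac12\big(1-(1-2\theta)^A\big)\ge\theta A-\theta^2A^2 .$$

With coin queries and $t>2\tau_k$, $A_t$ stochastically dominates $\min(A,\tau_k)$, where $A$ is geometric with mean $x/\theta$. We have $\mathbb EA^2\le2x^2/\theta^2$, $\theta\tau_k\to\infty$ and $\tau_k/n_k\to0$. Thus

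$$\mathbb E\widehat L_{n_k}/n_k\ge x-2x^2-o(1).$$

With budget queries, each value of $A_t$ occurs at most

$$\mu(n_k)+1\le\tau_k+1+n_k\theta/x=(1+o(1))n_k\theta/x$$

times up to $n_k$. The sum of the $\psi(A_t)$ is smallest when the values up to $(1+o(1))x/\theta$ occur this often. Hence

$$\mathbb E\widehat L_{n_k}/n_k\ge x/2-x^2/3-o(1)\ge(x-2x^2)/2-o(1).$$

By Lemma 5, it remains to attain $c=a$ with coin queries and $c=a/2$ with budget queries when $f$ is known.

*A policy that knows $f$.* Call a level-$k$ flip at time $u\ge1$ *hidden* if $u<w_k$. The policy predicts the last observed label, corrected by the flips since then that are not hidden. With a budget, it queries whenever $\lfloor\mu(t)\rfloor$ increases. After its first query, it errs only if a hidden flip has occurred since the last query.

In Case A the expected number of hidden flips is at most $\sum_kw_k\theta_k<\infty$. There are infinitely many queries, so there are finitely many errors.

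In Case B we have $\theta_k=a\varepsilon_{w_k}$, so a hidden flip occurs at time $u$ with probability at most $(a+o(1))\varepsilon_u$. Let $s$ be the last query time before $t$. Let $D_t$ indicate that $s<t-\sqrt t$ or that a hidden flip occurs in $(s,t]$. The first event has probability $o(1)$. With coin queries,

$$\mathbb ED_t\le o(1)+(a+o(1))\sum_{u=2}^t\varepsilon_{u-1}\prod_{v=u}^{t-1}(1-\varepsilon_v)\le a+o(1).$$

With budget queries,

$$\mathbb ED_t\le(a+o(1))(\mu(t)-\mu(s))\le a\{\mu(t-1)\}+o(1),$$

where the braces denote the fractional part. By Fejér's theorem [13], a sequence whose increments $\varepsilon_t$ decrease to zero with $t\varepsilon_t\to\infty$ is uniformly distributed modulo 1. So the fractional parts have average $1/2$. Lemma 6 completes the proof in both models. □

For Remark 3, let $X_t$ be a real number encoding $(\xi_t,\xi_{t-1},\dots)$. Then no flip is hidden, and the policy makes no error after its first label. For any vanishing schedule, take $x=1/8$, $\theta_k=2^{-k-3}$, and $w_k$ so large that $\varepsilon_{\tau_k}\le\theta_k/x$ and $\theta_k\ge w_k^{-2}$. The lower bounds above and the argument of Lemma 5 apply unchanged.

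### 6.4 Bandit feedback with coin queries

The actions are the pairs $(b,a)\in\{0,1\}^2$. A label $y=(B,z_0,z_1)$ consists of a bit and two finite binary strings. Labels are numbered so that $\log y=O(1+|z_0|+|z_1|)$. Let

$$\ell((b,a),y)=\mathbb I_{\{b\ne B\}}+\tfrac1{100}\,(0.z_a),$$

where $0.z\in[0,1)$ has binary digits $z$. A query reveals $B$ and the chosen string $z_a$, whose length will be known. With empty strings this is binary prediction. By Theorem 3 we may therefore assume (1), together with $\varepsilon_t\to0$.

The future values of $B$ will be protected by a stack of Shamir's secret sharing schemes [16]. Each secret tells where the shares of the scheme below it are displayed. A large scheme can also be opened without this help if the query rate is slightly above a critical value. The next lemma supplies such an excess in the early rounds.

**Lemma 7.** *There are $t_0$ and infinitely many $w$ such that $\varepsilon_t\ge\varepsilon_{\tau(w)}+t^{-1/40}$ for $t_0\le t\le2w$.*

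*Proof.* By Lemma 3, $\varepsilon_t-2t^{-1/40}$ is positive from some $t_0$ on. It tends to zero, so for infinitely many $n$ its minimum over $[t_0,n]$ is attained at $n$. Put $w=\lceil4\log n\rceil$, so that $\tau(w)\ge n$. For large $n$ and $t_0\le t\le2w$,

$$\varepsilon_t\ge\varepsilon_n+2t^{-1/40}-2n^{-1/40}\ge\varepsilon_{\tau(w)}+t^{-1/40}.\qquad\square$$

*Parameters.* Choose large $w_k$ from Lemma 7, and let $\lambda_k$ be the power of two with $1/8<\lambda_k\varepsilon_{\tau_k}\le1/4$. By (1) and Lemma 3, $\lambda_k=O(\log w_k)$. We may assume $\lambda_{k+1}\ge2^kw_k$. For $j\ge0$ let $m_j=2^{\lfloor j/2\rfloor}m$, where $m$ is a power of two so large that $3m^{-1/3}\le1/32$ and

$$\sum_{j\ge0}\big(e^{-2m_j^{1/3}}+2e^{-m_j/16}+(3/4)^{m_j}\big)\le\tfrac1{100}.\tag{4}$$

Let $\mathbb F_j$ be the field with $4^{m_j}$ elements, written as strings of $2m_j$ bits. Let $\Gamma$ be the compact additive group $\{0,1\}\times\prod_{j\ge0}\mathbb F_j^2$. We call its first coordinate the *bit* and its coordinate in $\mathbb F_j^2$ the *$j$-th pair*.

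Let $\omega$ be an independent uniform 2-adic integer, and let $\nu_t$ be the exponent of 2 in $\omega+t$. Thus $\mathbb P(\nu_t=j)=2^{-j-1}$. A *dyadic interval* of length $2^r$ consists of $2^r$ consecutive rounds beginning at a time with $\nu_t\ge r$. The side information is $X_t=(\xi_t,\nu_t)$.

*Level $k$.* We define a signal $\sigma^k_t\in\Gamma$. Write $\varepsilon=\varepsilon_{\tau_k}$ and $\lambda=\lambda_k$. Let $Q$ be binomial with parameters $\lambda$ and $\varepsilon$, and put

$$q=\mathbb P(Q\ge2)+\tfrac12\mathbb P(Q=1),\qquad r_j=\lceil qm_j+m_j^{2/3}\rceil,\qquad d_j=2^{j+2}m_j\lambda .$$

Let $J$ be the largest $j$ with $d_j\le\sqrt{2w_k}$. The pairs with $j>J$ are zero. For $j\le J$ proceed as follows.

- A *$j$-slot* is a dyadic interval of length $2^{j+1}\lambda$. It contains $\lambda$ rounds with $\nu_t=j$, and only queries in these rounds count as queries of the slot.
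- A *$j$-gate* is a dyadic interval of length $d_j$. Of its $2m_j$ slots, the first $m_j$ are *blank* and the others are *filled*. In blank slots the $j$-th pair is $(0,0)$.
- Each $j$-gate draws a uniform polynomial of degree less than $r_j$ over $\mathbb F_j$. Its value at 0 is the *secret*. Its values at $m_j$ fixed distinct nonzero points are the *shares*.
- In the $i$-th filled slot, one entry of the $j$-th pair is the $i$-th share and the other is an independent uniform *decoy*. A bit called the *pointer* of the slot says which entry is the share.
- The $2m_j$ bits of the secret are used in the next dyadic interval of length $d_j$. For $j\ge1$ they are the pointers of its $2m_j$ filled $(j-1)$-slots. For $j=0$ they are the values of the bit of $\sigma^k$ on its $2m_0$ 0-slots. The pointers of $J$-slots are independent fair bits.

The random choices of all gates beginning at time $t$ are generated, independently of each other, from $U^k_t$. So $\sigma^k_t$ is determined by $\omega$ modulo $d_J$ and the $U^k_u$ with $t-2d_J<u\le t$.

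*The environment.* Let $Z_0$ be independent and uniform on $\Gamma$, and put

$$Z_t=Z_0+\sum_k(\sigma^k_t-\sigma^k_0).$$

The sum is a.s. finite, because $\sigma^k$ is constant on dyadic intervals of length $\lambda_k$. The label $Y_t$ consists of the bit $B_t$ of $Z_t$ and its $\nu_t$-th pair. Since $Z_0$ is uniform, this defines a stationary law $P_f$. The logarithmic moment is finite because $\sum_j2^{-j}m_j<\infty$.

The *chain* of round $t$ at level $k$ is the sequence of gates $G_0,\dots,G_J$ in which the secret of $G_0$ contains the bit of $\sigma^k_t$, and the secret of $G_{j+1}$ contains the pointers of $G_j$. Since $d_{j+1}\ge2d_j$, the gates $G_0,\dots,G_j$ lie in the $4d_j$ rounds before $t$.

**Lemma 8.** *Under the mixture of the $P_f$, every algorithm mispredicts $B_t$ with probability at least $0.24-o(1)$, uniformly in $2\tau_k\le t\le n_k$ as $k\to\infty$.*

*Proof.* Use the ideal variables at level $k$. Throughout the chain of $t$, the query rate is at most $\varepsilon$. Reveal everything about the environment except the bit $\beta$ of $\sigma^k_t$ and the pointers, shares and decoys of $G_0,\dots,G_J$.

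Consider also a modified experiment, in which all entries in the filled slots of these gates are independent and uniform. In the true experiment, given the secrets and pointers, the decoys and any $r_j-1$ shares of each $G_j$ are independent and uniform. So the two experiments can be coupled to agree until an $r_j$-th share of some $G_j$ is read.

In the modified experiment the actions are independent of the pointers of the chain. A slot with exactly one query thus yields its share with probability $1/2$, independently of the other slots. The number of shares read in $G_j$ is therefore dominated by a binomial variable with parameters $m_j$ and $q$. By Hoeffding's inequality and (4), the coupling fails with probability at most $1/100$.

With probability at least $1-2\lambda\varepsilon\ge1/2$, no query of any kind precedes $t$ within its 0-slot. In the modified experiment the prediction is then independent of $\beta$. Its error probability is thus at least $1/4$. □

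**Lemma 9.** *There is a policy, depending on $f$, with $\limsup_n\widehat L_n/n\le0.04$ a.s.*

*Proof.* Stage $k$ consists of the rounds $2w_{k-1}<t\le2w_k$. From round $3w_{k-1}/2$ on, the policy can compute all levels below $k$. A dyadic interval of length $\lambda_{k+1}$ begins in $[1,2w_k]$ with probability at most $2^{1-k}$. So a.s., for large $k$, all levels above $k$ are constant on $[1,2w_k]$. The policy subtracts the lower levels from its observations and adds them to its predictions. It then faces $\sigma^k$ plus an unknown constant.

*Early rounds.* For $t<\lambda^4$ the policy repeats the last observed bit. By Lemma 3 and the Borel–Cantelli lemma, the last query is eventually within $\log^3t$ rounds of $t$. An error is possible only that close to the start of a 0-slot. Up to a time $n$ in stage $k$, this gives $O\big((1+n/\lambda)\log^3\min(n,\lambda^4)\big)=o(n)$ errors. The early rounds of previous stages number at most $\lambda_{k-1}^4=o(n)$.

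*Reading a gate.* The policy knows the dyadic intervals of length $2^r$ after $2^r$ rounds. In a $j$-gate it chooses the entry $a$ in the rounds with $\nu_t=j$ as follows.

- It reads entry 0 in the first half of the blank slots and entry 1 in the second half. This reveals the two unknown constants, except with probability at most $2e^{-m_j/16}$.
- In a filled slot it reads a guessed entry until the first query of the slot, and the other entry afterwards.
- A gate beginning at time $u$ is *blind* if $d_{j+1}>\sqrt u$. In a blind gate the guesses are fresh fair coins. Otherwise they are the pointers decoded from the gate above, and are arbitrary if that decoding failed.

To decode the secret, the policy looks for $r_j+1$ entries, read in different slots, that lie on a polynomial of degree less than $r_j$. There are at most $3^{m_j}$ possible selections. One that contains a decoy passes the test with probability $4^{-m_j}$. Hence, except with probability $(3/4)^{m_j}$, decoding is correct whenever the constants are known and $r_j+1$ shares have been read.

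*Reading a chain.* Let $\lambda^4/2\le t\le2w_k$, and let $G_h$ be the first blind gate in the chain of $t$. It exists because $G_J$ is blind. For large $k$ we have $d_h\le\sqrt t$ and

$$\sqrt{t/2}<d_{h+1}\le16m_h^3\lambda,$$

so $m_h\ge ct^{1/12}$ for an absolute constant $c>0$. By Lemma 7, the query rate up to time $t$ is at least $\varepsilon(1+t^{-1/40})$. Raising $\varepsilon$ to this value increases $\mathbb P(Q\ge1)$ by at least

$$\lambda\varepsilon t^{-1/40}(1-2\varepsilon)^{\lambda}\ge t^{-1/40}/16.$$

Since $q=\frac12(\mathbb P(Q\ge1)+\mathbb P(Q\ge2))$, each filled slot of $G_h$ yields its share with probability at least

$$q+t^{-1/40}/32\ge q+3m_h^{-1/3}$$

for large $k$. In a gate $G_j$ with $j<h$ and correct guesses, one query in a slot suffices. This has probability at least

$$\mathbb P(Q\ge1)\ge q+1/32\ge q+3m_j^{-1/3}.$$

In both cases the slots succeed independently. By Hoeffding's inequality, fewer than $r_j+1$ of them succeed with probability at most $e^{-2m_j^{1/3}}$. By (4) and downward induction on $j$, the secret of $G_0$ is decoded except with probability $1/100$.

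*Prediction.* For $t\ge\lambda^4$ the policy predicts the last observed bit, corrected by the decoded change of the bit of $\sigma^k$ since then. This is correct if the chains of $t$ and $t-d_0$ were decoded and there was a query in the preceding $d_0$ rounds. The last condition fails with probability at most $e^{-m/2}\le1/100$.

Let $D_t$ indicate that one of the exceptional events above occurs for round $t$, and put $D_t=0$ in early rounds. Given $\omega$, its mean is at most $0.03$ for large $t$. It depends only on the coins and ideal variables of the last $O(\sqrt t)$ rounds. By Lemma 6, the errors have upper density at most $0.03$ a.s. The second term of the loss adds at most $0.01$. □

**Proof of Theorem 4.** Since $\tau_k/n_k\to0$, Lemma 8 gives $\limsup_n\mathbb E\widehat L_n/n\ge0.24$ for every algorithm. Apply Lemmas 9 and 5 with $c=0.04$. □
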